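# A Short Convergence Proof for the Variable Metric Proximal Gradient Method with Diagonal Barzilai–Borwein Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Park, Dhar, Boyd and Shah (2019) states that the *variable metric proximal gradient* method (VM-PG), with a diagonal Barzilai–Borwein (BB) metric and a non-monotone line search, drives a convex composite objective to its optimal value. We prove this from one standard inequality, one telescoping sum and one convergent product. The proof takes no subsequences and needs no limit point, bounded level set or minimizer. We read the hypothesis that the metrics are positive definite as holding uniformly over the iterations. A one-dimensional example shows that the statement is false without this uniformity.

## 1. Introduction

Consider the problem

$$
\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x):=f(x)+g(x),
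$$

where $f$ is convex with $L$-Lipschitz gradient and $g$ is closed, proper and convex. The value $F^\star=\inf F$ need not be attained or finite. Given a metric $U\succ0$, a VM-PG step moves from $x$ to

$$
x^+=\operatorname*{argmin}_v\Big(g(v)+\langle\nabla f(x),v-x\rangle+\tfrac12\|v-x\|_U^2\Big),\tag{1}
$$

where $\|v\|_U^2=\langle Uv,v\rangle$. A norm without a subscript is Euclidean.

Park et al. (2019) fit a diagonal $U$ to the secant equation and rescale it by a non-monotone line search. Their Theorem 1 asserts that $F(x^k)\to F^\star$. Their argument uses four lemmas and then passes to a limit point whose existence is assumed. It also claims that certain steps tend to zero, which does not follow from the stated hypotheses.

**Summary of contributions.** We give a complete proof in two short steps (Section 2 and Appendix A). First, the steps of the method are square summable. Second, if some point $z$ were better than the limiting value, every late step would have length at least a constant times $1/\|x^k-z\|$. The triangle inequality shows that these two facts are incompatible. Appendix B shows that the uniform lower bound on the metrics cannot be dropped.

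### 1.1 Related Work

**Non-monotone line search.** The line search is due to Grippo et al. (1986). Its usual analysis has three stages:

1. An induction runs backward through the memory window, proving two limits at each position.
2. A convergent subsequence of iterates is extracted.
3. The optimality condition of (1) is passed to the limit.

This is the route of Wright et al. (2009), Kanzow and Mehlitz (2022), and Jia and Wang (2027, Section 4), all of whom allow nonconvex $f$. For convex $f$, Hager et al. (2011) deduce convergence of the values and a rate, assuming a bounded level set and a finite-valued $g$. These works use scalar metrics with a uniform positive lower bound. Our proof replaces the first stage by a single estimate and has no need for the other two.

**Closest work.** That estimate, (7) below, is the variable metric form of Proposition 5.1 of Jia and Wang (2027), and it rests on the same two inequalities. Liu et al. (2026, Lemma 3.9) use a related bound. In both papers the bound follows the classical analysis and serves a Kurdyka–Łojasiewicz argument near an accumulation point. Our observation is that, for convex problems, it can come first and make the classical analysis unnecessary.

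**Convergence without compactness.** Salzo (2017) proves convergence of the values without assuming a minimizer. His quasi-Fejér argument uses monotone line searches and conditions on the metrics beyond uniform bounds. For monotone descent on smooth convex functions, results without bounded level sets are older; see Wei et al. (1997). Our second step uses the familiar device of this literature, which is to bound the distance to a hypothetical better point.

**Failure of BB steps.** Burdakov et al. (2019) give a strongly convex function on which the BB method cycles when no line search is used. In our example the failure occurs with the line search in place.

## 2. Diagonal metric and line search

### 2.1 Background

**Diagonal BB metric.** Put $s=x^k-x^{k-1}$ and $y=\nabla f(x^k)-\nabla f(x^{k-1})$. The two BB stepsizes are

$$
\alpha_1=\frac{\|s\|^2}{\langle s,y\rangle},\qquad \alpha_2=\frac{\langle s,y\rangle}{\|y\|^2}.
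$$

Let $\mu>0$, and let $U^{k-1}=\operatorname{Diag}(u^{k-1})$ be the previous metric. Park et al. start iteration $k$ from the diagonal matrix $D^k$ whose entries are the numbers

$$
w_i=\frac{s_iy_i+\mu u_i^{k-1}}{s_i^2+\mu},\quad\text{clipped to }[1/\alpha_1,\,1/\alpha_2].\tag{2}
$$

**Non-monotone line search.** Fix $x^0,x^1\in\mathbf R^n$, a factor $\beta>1$ and an integer $M\ge0$. For $k\ge1$ set

$$
\hat F^k=\max\{F(x^j):\max(1,k-M)\le j\le k\}.
$$

The method tries the metrics $\gamma D^k,\gamma\beta D^k,\gamma\beta^2D^k,\dots$ in (1) at $x=x^k$. It accepts the first metric $U^k$ whose step $x^{k+1}$ satisfies

$$
F(x^{k+1})\le\hat F^k-\tfrac12\|x^{k+1}-x^k\|_{U^k}^2.\tag{3}
$$

The text of Park et al. has $\gamma=1$, while their pseudocode has $\gamma=\beta$. All results below cover both. We let the method run without a stopping test.

**Bounds on the metric.** Our hypothesis is that, for some $a>0$,

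$$
aI\preceq D^k\preceq LI\qquad\text{for all }k.\tag{4}
$$

The upper bound is automatic for (2). Indeed, a convex function with $L$-Lipschitz gradient satisfies $\|y\|^2\le L\langle s,y\rangle$ (Nesterov, 2004, Theorem 2.1.5), so $1/\alpha_2\le L$. If a safeguard produces a different uniform upper bound, we enlarge $L$. If $y=0$, the BB stepsizes are undefined, and any fallback obeying (4) is allowed.

The lower bound is the uniform form of the assumption "$U^k>0$" of Park et al. It holds with $a=m$ when $f$ is $m$-strongly convex. It holds with $a=1/\alpha_{\max}$ when the BB stepsizes are capped at $\alpha_{\max}$.

### 2.2 Convergence under line search

**Theorem 1.** *Under (4), every line search terminates and $\lim_{k\to\infty}F(x^k)=F^\star$.*

The matrices $D^k$ may be any symmetric matrices satisfying (4). No relation between successive ones is required.

**Proposition 1.** *Theorem 1 is false if the lower bound in (4) is weakened to $D^k\succ0$. It fails for rule (2) with $n=1$, $g=0$, a coercive $f$, $\beta=2$, any $\mu>0$ and any $M\ge2$.*

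This includes the values $\beta=2$ and $M=15$ used in the experiments of Park et al. We do not decide whether uniformity can be dropped when $M\le1$.

**Remark.** Park et al. write $U^k$ for both the initial and the accepted metric. For rule (2), a uniform lower bound on either one suffices (Appendix B.2).

The inequality behind Theorem 1, together with (3), also gives their companion estimates.

**Theorem 2.** *Let the line search be monotone ($M=0$), and put $G^k=U^k(x^k-x^{k+1})$. Then*

$$
\min_{1\le k\le K}\|G^k\|^2_{(U^k)^{-1}}\le\frac{2(F(x^1)-F^\star)}{K}.
$$

*If $f$ is $m$-strongly convex, $x^\star$ minimizes $F$, and $U^k\succeq LI$, then*

$$
\|x^{k+1}-x^\star\|_{U^k}^2\le\Big(1-\frac{m}{\lambda_{\max}(U^k)}\Big)\|x^k-x^\star\|_{U^k}^2.
$$

The first bound has $x^1$ in place of their $x^0$ because both starting points are arbitrary. The condition $U^k\succeq LI$ is absent from their statement but used in their proof, and it cannot simply be omitted (Appendix B.3). Appendix A proves both theorems.

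## 3. Conclusion

Convergence of VM-PG in objective value follows from square summability of its steps and the triangle inequality. Compactness plays no role, and the diagonal BB formula enters only through the bounds (4). Some safeguard against degenerate metrics is needed, and a cap on the BB stepsizes is enough.

# Appendix

## A. Proofs of Theorems 1 and 2

The only lemma is the standard proximal gradient inequality (compare Beck and Teboulle, 2009, Lemma 2.3).

**Lemma 1.** *Let $x^+$ be given by (1), and put $s=x^+-x$. For every $z$,*

$$
F(x^+)\le F(z)+\langle Us,z-x\rangle-\|s\|_U^2+\tfrac L2\|s\|^2.\tag{5}
$$

**Proof.** Optimality in (1) means $-\nabla f(x)-Us\in\partial g(x^+)$, so

$$
g(x^+)\le g(z)+\langle\nabla f(x)+Us,\,z-x^+\rangle.
$$

Smoothness and then convexity of $f$ give

$$
f(x^+)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac L2\|s\|^2\le f(z)+\langle\nabla f(x),x^+-z\rangle+\tfrac L2\|s\|^2.
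$$

Add the two inequalities. ∎

**Theorem 1 (restated).** *Under (4), every line search terminates and $F(x^k)\to F^\star$.*

**Proof.** By (5) with $z=x$, every trial metric $U\succeq LI$ passes (3). So the search stops at a multiple of $D^k$ no larger than $(\beta L/a)D^k$, and

$$
aI\preceq U^k\preceq BI,\qquad B=\beta L^2/a.
$$

From now on take $k\ge M+2$. Then $\hat F^k$ is finite, since $x^j\in\operatorname{dom}g$ for $j\ge2$. Put $d_k=\|x^{k+1}-x^k\|$. From (3), and from (5) with $z=x^k$,

$$
\Delta_k:=\hat F^k-F(x^{k+1})\ge\tfrac a2d_k^2,\qquad F(x^{k+1})\le F(x^k)+\tfrac L2d_k^2.\tag{6}
$$

The first inequality shows that $\hat F^k$ is nonincreasing. Call its limit $\ell$. As $F^\star\le F(x^k)\le\hat F^k$, it suffices to show that $\ell=F^\star$. Suppose instead that $F(z)<\ell$ for some $z$. In particular, $\ell$ is finite.

*Step 1: the steps are square summable.* Fix $k$ and write $e_j=\hat F^k-F(x^j)$. For $j\ge k$ we have $e_{j+1}\ge\Delta_j\ge\frac a2d_j^2$, so (6) gives

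$$
e_j\le e_{j+1}+\tfrac L2d_j^2\le(1+L/a)\,e_{j+1}.
$$

One of $e_{k+1},\dots,e_{k+M+1}$ equals $\hat F^k-\hat F^{k+M+1}$. Hence

$$
\Delta_k=e_{k+1}\le(1+L/a)^M\big(\hat F^k-\hat F^{k+M+1}\big).\tag{7}
$$

The right side telescopes when summed over $k$. Thus $\sum\Delta_k<\infty$, and so $\sum d_k^2<\infty$.

*Step 2: the point $z$ cannot exist.* Put $R_k=\|x^k-z\|$. By (5),

$$
0<\ell-F(z)\le\Delta_k+F(x^{k+1})-F(z)\le\Delta_k+\tfrac L2d_k^2+Bd_kR_k.
$$

The first two terms on the right tend to zero. With $C=2B/(\ell-F(z))$, we therefore have $Cd_kR_k\ge1$ for all large $k$. For these $k$,

$$
R_{k+1}\le R_k+d_k\le(1+Cd_k^2)\,R_k.
$$

The product $\prod(1+Cd_k^2)$ converges, so $R_k$ is bounded. Then $d_kR_k\to0$, which contradicts $Cd_kR_k\ge1$. ∎

**Proof of Theorem 2.** For $M=0$, test (3) reads

$$
\|G^k\|^2_{(U^k)^{-1}}\le2\big(F(x^k)-F(x^{k+1})\big).
$$

Averaging over $k=1,\dots,K$ gives the first claim.

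If $f$ is $m$-strongly convex, the proof of Lemma 1 yields an extra term $-\frac m2\|z-x\|^2$ on the right of (5). Take $x=x^k$, $z=x^\star$ and $U=U^k\succeq LI$. Then

$$
0\le2\langle Us,x^\star-x\rangle-\|s\|_U^2-m\|x-x^\star\|^2=\|x-x^\star\|_U^2-\|x^+-x^\star\|_U^2-m\|x-x^\star\|^2.
$$

The second claim follows from $\|v\|^2\ge\|v\|_U^2/\lambda_{\max}(U)$. ∎

## B. Additional Results

This appendix concerns the hypotheses only. Nothing in Appendix A depends on it.

### B.1 Proof of Proposition 1

Let $n=1$, $g=0$, $\beta=2$, $\gamma\in\{1,2\}$ and $M\ge2$. In one dimension the two BB stepsizes coincide, and the hybrid safeguard of Park et al., with their parameter $\delta=2$, leaves them unchanged. So $D^k$ is the secant slope of $h=f'$ through the last two iterates. Test (3) asks that $f(x^{k+1})$ lie below $\hat F^k$ by the margin $\frac12|h(x^k)|\,|x^{k+1}-x^k|$.

We build $h$ with a sequence of nearly flat pieces close to the solution set. Each piece sends the method far away again.

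**Parameters.** For $j\ge0$ let

$$
t_j=2^{-j}/10,\qquad p_j=1+t_j,\qquad \epsilon_j=t_j/100.
$$

Set $q_0=p_0$ and $\eta_0=\epsilon_0$. We choose the remaining numbers $q_j,\eta_j,r_j$ to satisfy

$$
r_j-p_{j+1}=\frac{r_j+q_j}{2(1+\eta_j)}\qquad(j\ge0),\tag{8}
$$

$$
p_j-q_j=\frac{\epsilon_j(r_{j-1}-p_j)}{\gamma(1-\epsilon_j)}\qquad(j\ge1),\tag{9}
$$

$$
r_j+q_j=\frac{\eta_j(p_j-q_j)}{\gamma(\epsilon_j-\eta_j)}\qquad(j\ge1),\tag{10}
$$

together with the bounds

$$
0\le p_j-q_j\le3\epsilon_j,\qquad 0<\eta_j\le\epsilon_j,\qquad 3+\tfrac32t_j\le r_j\le3+2t_j.\tag{11}
$$

To see that this is possible, solve (8) for $r_j$:

$$
r_j=2+t_j+q_j-(p_{j+1}+q_j)\frac{2\eta_j}{1+2\eta_j}.
$$

The first two bounds in (11) then give $0\le3+2t_j-r_j\le8\epsilon_j$, which implies the third. This settles $j=0$.

For $j\ge1$, define $q_j$ by (9). Since $3<r_{j-1}\le3.2$, we get $0<p_j-q_j\le3\epsilon_j$. Now let $\eta_j$ range over $(0,\epsilon_j)$, with $r_j$ given by (8). The left side of (10) stays in $[4,4.3]$, while the right side runs from $0$ to $\infty$. By continuity, some $\eta_j$ solves (10).

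Note that (11) gives $r_{j-1}-r_j\ge t_j$.

**The function.** Let $h$ be odd, equal to $0$ on $[0,1]$ and equal to $1$ on $[2,\infty)$. On $(1,2]$, interpolate linearly between the values

$$
h(p_j)=\epsilon_j,\qquad h(q_j)=\eta_j,\qquad h(2)=1.
$$

The slopes of the pieces are as follows.

- On $[q_j,p_j]$ with $j\ge1$, the slope is $\eta_j/(\gamma(r_j+q_j))\in(0,\epsilon_j)$ by (10). Hence $\eta_j\ge\epsilon_j-3\epsilon_j^2>\epsilon_{j+1}$.
- On $[p_{j+1},q_j]$, which has length at least $47\epsilon_j$, the slope therefore lies in $(0,1)$.
- On $[p_0,2]$, the slope lies in $(0,2)$.

So $f(x)=\int_0^xh$ is even, convex and coercive, with $L=2$ and $F^\star=0$. Direct integration gives $1<f(r_j)\le f(3.2)<1.7$.

**The iterates.** Start from $x^0=-q_0$ and $x^1=r_0$, so that $\hat F^k<1.7$ throughout. Suppose the last two iterates are $-q_{j-1}$ and $r_{j-1}$. Since $M\ge2$, we have $\hat F^k\ge f(r_{j-1})$ during the next three iterations.

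1. The secant slope is $D=(1+\eta_{j-1})/(r_{j-1}+q_{j-1})$. If $D$ itself is tried, it requires the margin $1/(2D)>1.9$ and is rejected. By (8), the metric $2D$ leads to $p_j$. It is accepted because
$$\tfrac12(r_{j-1}-p_j)\le r_{j-1}-2\le f(r_{j-1})-f(p_j).$$

2. By (9), the first trial leads to $q_j$. It is accepted because
$$\tfrac12\epsilon_j(p_j-q_j)<1\le f(r_{j-1})-f(q_j).$$

3. By (10), the first trial leads to $-r_j$. It is accepted because
$$\tfrac12\eta_j(r_j+q_j)\le3\epsilon_j<t_j\le f(r_{j-1})-f(-r_j).$$

The last two iterates are now $q_j$ and $-r_j$, and the pattern repeats with the signs reversed. Every $D^k$ is positive, yet $F(x^{3j+1})=f(r_j)>1$ for all $j$. ∎

The example also locates the gap in the original proof. That proof claims $\|x^{k+1}-x^k\|_{U^k}^2\to0$ along the indices that attain the window maxima. Here these indices are $k=3j+1$, where the quantity equals $r_j-p_{j+1}>2$.

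### B.2 A lower bound on the accepted metrics suffices

Suppose that $D^k$ is given by (2), with $0\prec D^k\preceq LI$, and assume only that $U^k\succeq aI$ for all $k$. Each line search still terminates. Step 1 in the proof of Theorem 1 is unchanged and gives $\sum d_k^2<\infty$. Step 2 needs only an upper bound on $U^k$, which we now supply.

Since $|s_iy_i|\le Ld_{k-1}^2$, the numbers in (2) satisfy

$$
\Big|\frac{w_i}{u_i^{k-1}}-1\Big|=\frac{|s_iy_i/u_i^{k-1}-s_i^2|}{s_i^2+\mu}\le\theta_k:=\frac{1+L/a}{\mu}\,d_{k-1}^2.
$$

Neither clipping to a common interval nor rescaling increases the condition number $\kappa$ of a positive diagonal matrix. So once $\theta_k<1$,

$$
\kappa(U^k)\le\frac{1+\theta_k}{1-\theta_k}\,\kappa(U^{k-1}).
$$

As $\sum\theta_k<\infty$, the condition numbers are bounded. Moreover $\lambda_{\min}(U^k)\le\beta L$, because either $U^k$ was the first trial or $U^k/\beta$ was rejected. Hence $U^k$ is bounded above, and Step 2 gives $F(x^k)\to F^\star$. ∎

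### B.3 The contraction needs more than the line search

Let $f$ be even, with $f'(x)=2\gamma x$ on $[0,1]$ and $f'(x)=2\gamma+x-1$ for $x\ge1$. Let $g(x)=2\gamma\max(x,0)$. Then $m=1$ and $x^\star=0$.

From $x^0=2$ and $x^1=1$ we get $D^1=1$. The first trial metric $\gamma$ gives $x^2=-1$, and the monotone test (3) holds with equality. The distance to $x^\star$ has not decreased. So the contraction in Theorem 2 does not follow from (3) alone.
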